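# Minimal-Cost Intervention for Several Fairness Criteria: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Chen, Dong and Huang debias a causal model by deleting a cheapest set of edges. We ask which *combinations* of fairness criteria can be enforced efficiently in this way. Fix any nonempty finite set $\Sigma$ of d-separations to create and any finite set $\Delta$ of d-connections to preserve, such that some DAG satisfies both. The input is an arbitrary DAG with edge costs. We classify all these problems. First, if $\Delta=\emptyset$ and $\Sigma$ satisfies an explicit condition that we call *bipolarity*, at most two minimum cuts solve the problem. Next, for every other $\Sigma$ with $\Delta=\emptyset$, the problem has a constant-factor approximation but no approximation scheme unless P = NP. Finally, whenever $\Delta\neq\emptyset$, it is NP-hard to approximate within any constant. Both hardness results hold for unit costs.

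## 1 Introduction

A decision system often has to meet several fairness requirements at once. It may need demographic parity for one attribute and equalized odds for another, or parity within each region and also within each age group. Each requirement is a conditional independence, and each can be enforced in a causal model by deleting edges.

[6] introduced the problem of finding the cheapest deletion. For one criterion, the absence of proxy discrimination, they show that it is a minimum cut problem. They also show that it becomes NP-complete when the target must stay dependent on an essential variable.

In this work, we determine the complexity for every fixed list of d-separation and d-connection requirements, on arbitrary input DAGs. The boundary does not follow the number or the strength of the requirements. Let $T$ be the target and $P$ a protected attribute. Enforcing $T\perp P\mid R_1$ together with $T\perp P\mid R_2$ is NP-hard. If we also demand $T\perp P$ and $T\perp P\mid R_1,R_2$, one minimum cut suffices.

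Unless P = NP, there are only two kinds of tractable lists, up to equivalence. The first makes two sets of variables independent given every conditioning set in an interval. The second is an exceptional family that concerns two disjoint pairs. The main step is a structure theorem: every other list of independences holds in some DAG with three vertices, no two of which can be confounded without violating the list.

We begin with background and the statement of the classification. We then give the algorithm, the structure theorem, and the hardness of preserving dependencies. We end with an approximation algorithm and examples.

## 2 Background

### 2.1 Fairness as d-Separation

Let $Y$ be the true label. Demographic parity is $T\perp P$, equalized odds [11] is $T\perp P\mid Y$, and sufficiency is $Y\perp P\mid T$. As in [6], we read independence and dependence graphically.

A *walk* in a DAG may repeat vertices and edges and may traverse edges in either direction. An interior occurrence of a vertex is a *collider* if both adjacent edges of the walk point into it. Otherwise it is a *non-collider*.

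**Definition 1 (d-separation).** Let $x,y\notin\mathbf Z$ be distinct. A walk from $x$ to $y$ is *open given $\mathbf Z$* if all its colliders are in $\mathbf Z$ and none of its non-colliders is. If such a walk exists, $x$ and $y$ are *d-connected* given $\mathbf Z$. Otherwise they are *d-separated*, written $x\perp y\mid\mathbf Z$.

This is equivalent to the usual definition by paths [14, 16]. Two sets are d-separated exactly when all pairs of their members are, so statements about single variables lose no generality.

The fairness constraint of [6] is $T\perp\mathbf P$ in the graph with the edges into $\mathbf P$ removed. When the variables in $\mathbf P$ have no parents, it is an ordinary d-separation.

### 2.2 Edge Deletion for Debiasing

[15] remove edges at the target to generate fair synthetic data, without optimizing a cost. [3] and [16] study the complexity of d-separation when the graph is fixed and the conditioning set is chosen. Enforcing one *marginal* independence by deletion is the fixed-terminal double cut problem, which a maximum flow solves; see [4], who credit Bernáth and Pap. For cuts that preserve one connection, [10] give a reduction from set cover, which [6] adapt. [9] gives approximation algorithms and planar hardness in directed graphs.

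The closest general results concern *resilience* in databases, the cost of destroying all walks of a given regular pattern. [5] prove that weighted resilience of each two-way regular path query is in P or NP-complete. Their criterion is algebraic and does not list the tractable queries, and their inputs need not be acyclic. [2] give explicit partial classifications for one-way queries, using product networks and vertex cover gadgets. We use tools of the same two kinds. For d-separation we obtain a complete explicit list, with hardness on acyclic unit-cost inputs, approximation bounds, and preservation constraints.

## 3 Minimal-Cost Intervention for a Specification

### 3.1 Problem Statement

A *statement* $(x,y\mid\mathbf Z)$ consists of an unordered pair of distinct variables and a finite set $\mathbf Z$ containing neither. A *specification* is a pair $(\Sigma,\Delta)$ of finite sets of statements.

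Let $\mathbf K$ be the set of variables that the specification mentions. We call them *named*. Every DAG below contains $\mathbf K$ and any number of unnamed vertices. When we draw a DAG, the named variables not shown are isolated.

A DAG is *fair* if every statement of $\Sigma$ is a d-separation in it. It is *valid* if it is fair and every statement of $\Delta$ is a d-connection in it.

For a fixed specification, the problem $\mathrm{MCI}(\Sigma,\Delta)$ takes a DAG $\mathcal G=(V,E)$ with positive integer costs $\varphi$ and asks for

$$\min_{F\subseteq E}\ \varphi(F)=\sum_{e\in F}\varphi(e)\qquad\text{s.t. }\mathcal G-F\text{ is valid.}$$

We read the following data from a nonempty $\Sigma$.

- $D$: the *demand graph*, with an edge $xy$ for each $(x,y\mid\mathbf Z)\in\Sigma$. Its vertex set $\mathbf Q$ consists of the ends of these edges.
- $\mathcal Z_{xy}$: the family of sets $\mathbf Z$ with $(x,y\mid\mathbf Z)\in\Sigma$.
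- $\mathbf I$: the variables that lie in every conditioning set of $\Sigma$. Note that $\mathbf I\cap\mathbf Q=\emptyset$.
- $\mathbf W$: the variables of $\Sigma$ outside $\mathbf Q\cup\mathbf I$.

A family $\mathcal Z$ *shatters* a set $\mathbf S$ if every subset of $\mathbf S$ equals $\mathbf Z\cap\mathbf S$ for some $\mathbf Z\in\mathcal Z$.

**Definition 2 (bipolar).** $\Sigma$ is *bipolar* if one of the following holds.

- (a) $D$ is complete bipartite, and $\mathcal Z_{xy}$ shatters $\mathbf W$ for every edge $xy$.
- (b) $D$ consists of two disjoint edges, and $\mathcal Z_{xy}$ shatters $\mathbf W\cup\{v\}$ for each edge $xy$ and each end $v$ of the other edge.

This can be tested in time polynomial in the length of $\Sigma$, by counting distinct intersections.

**Theorem 1 (trichotomy).** *Fix a specification with $\Sigma\neq\emptyset$ for which a valid DAG exists.*

1. *If $\Delta=\emptyset$ and $\Sigma$ is bipolar, $\mathrm{MCI}(\Sigma,\Delta)$ is solved by at most two minimum cuts in networks of size $O(|V|+|E|)$.*
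2. *If $\Delta=\emptyset$ and $\Sigma$ is not bipolar, it has a polynomial-time $|\Sigma|$-approximation, but is NP-hard to approximate within $1+\varepsilon_0$. Here $\varepsilon_0>0$ is an absolute constant.*
3. *If $\Delta\neq\emptyset$, it is NP-hard to approximate within any constant factor.*

*Both hardness results hold when all costs are 1.*

The excluded specifications are trivial. If $\Sigma=\emptyset$, deleting edges never helps. If no valid DAG exists, every instance is infeasible.

### 3.2 Comparing Dependencies

We write $a\leftrightarrow b$ for $a\leftarrow\ell\to b$, where $\ell$ is a new unnamed root.

Let $a,b$ be distinct named variables. There is a *directed link* from $a$ to $b$ if some directed path from $a$ to $b$ has an unnamed interior. There is a *confounding link* between them if some unnamed vertex, the *witness*, has directed paths with unnamed interiors to both.

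Write $\mathcal G\preceq\mathcal G'$ if every link present in $\mathcal G$ is present in $\mathcal G'$. The links form the usual latent projection [13], and the next lemma is a standard property of it.

**Lemma 1.** *Let $\mathcal G\preceq\mathcal G'$. Every statement over $\mathbf K$ that is a d-connection in $\mathcal G$ is a d-connection in $\mathcal G'$.*

*Proof.* Take a shortest open walk in $\mathcal G$; its ends do not recur on it. Cut it at each occurrence of a named variable. No piece has an interior collider, so each piece is a directed path or has the form $a\leftarrow\cdots\to b$.

In the second form $a\ne b$. Otherwise we could drop the piece. The merged occurrence of $a$ would be a collider exactly when both old occurrences were, so the shorter walk would be open.

Thus each piece gives a link. Replace it by a piece of $\mathcal G'$ giving the same link. Every named occurrence keeps its collider status, so the new walk is open. □

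We use two observations throughout. Subdividing an edge does not change the links. Adding unnamed vertices also creates no link, provided that they have no old parents and that the directed paths from any one of them enter the old graph at no more than one vertex. Indeed, if that vertex is named, the paths stop there. If it is unnamed, it can serve as the witness.

It is enough to prove hardness for polynomially bounded costs. Replace an edge of cost $k$ by $k$ directed paths of length two, with unit costs and new unnamed midpoints. Breaking all of them costs $k$, and breaking only some has no effect on the links.

## 4 Minimum Cut for Bipolar $\Sigma$

In this section and the next, $\Delta=\emptyset$, so $\mathbf K=\mathbf Q\cup\mathbf I\cup\mathbf W$.

Call a walk *live* if all its colliders are in $\mathbf K$ and none of its non-colliders is in $\mathbf I$. Subwalks of live walks are live.

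**Lemma 2.** *If $\Sigma$ is bipolar, a DAG is fair iff no live walk joins the ends of an edge of $D$.*

*Proof.* Each conditioning set of $\Sigma$ lies between $\mathbf I$ and $\mathbf K$. Hence a walk that violates fairness is live.

Conversely, take a shortest live walk among those joining the ends of any edge of $D$, and let that edge be $xy$. Neither $x$ nor $y$ recurs on it. No other named variable $v$ occurs twice either, since cutting out the part between two occurrences leaves a live walk. This is clear if $v\notin\mathbf I$. If $v\in\mathbf I$, both occurrences are colliders, and so is the merged one.

By minimality, the walk does not contain both ends of another edge of $D$. So its interior has no vertex of $\mathbf Q$ in case (a), and at most one in case (b). Its named interior vertices outside $\mathbf I$ therefore lie in a set $\mathbf S$ shattered by $\mathcal Z_{xy}$.

Choose $\mathbf Z\in\mathcal Z_{xy}$ such that $\mathbf Z\cap\mathbf S$ is the set of colliders of the walk that lie in $\mathbf S$. Since $\mathbf I\subseteq\mathbf Z\subseteq\mathbf K$, the walk is open given $\mathbf Z$. □

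In particular, in case (a) with sides $\mathbf X,\mathbf Y$, the list $\Sigma$ is equivalent to

$$\mathbf X\perp\mathbf Y\mid\mathbf Z\quad\text{for all }\ \mathbf I\subseteq\mathbf Z\subseteq\mathbf I\cup\mathbf W,$$

because both lists are bipolar with the same $D$, $\mathbf I$ and $\mathbf K$.

The next lemma applies the doubling idea behind double cuts [4] to the two directions of travel in Bayes-ball [14].

**Lemma 3.** *Let $\mathbf X,\mathbf Y\subseteq\mathbf Q$ be disjoint. One minimum cut finds a cheapest edge set that destroys all live walks from $\mathbf X$ to $\mathbf Y$.*

*Proof.* Build a network with a source $s$, a sink $t$, and nodes $v^\uparrow,v^\downarrow$ for each $v\in V$. Its arcs are as follows.

- For each edge $e=(u\to v)$ with $u\notin\mathbf I$, add $v^\uparrow\to u^\uparrow$ and $u^\downarrow\to v^\downarrow$, each of capacity $\varphi(e)$.
- Add $v^\uparrow\to v^\downarrow$ for all $v$, and $v^\downarrow\to v^\uparrow$ for $v\in\mathbf K$, with infinite capacity.
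- Add $s\to x^\uparrow$ for $x\in\mathbf X$ and $y^\downarrow\to t$ for $y\in\mathbf Y$, with infinite capacity.

A walk from $\mathbf X$ to $\mathbf Y$ is live iff it uses no edge with tail in $\mathbf I$ and has all its colliders in $\mathbf K$. Passing a collider corresponds to using an arc $v^\downarrow\to v^\uparrow$. So a live walk survives the deletion of $F$ iff an $s$–$t$ path survives the deletion of the arcs belonging to $F$. Thus each finite cut gives a feasible $F$ of no greater cost.

Conversely, let $F$ be feasible, and let $S$ be the set of nodes reachable from $s$ after its arcs are deleted. Every arc leaving $S$ belongs to an edge of $F$. If both arcs of an edge $u\to v$ left $S$, we would have $v^\uparrow\in S$ and $v^\downarrow\notin S$. The arc $v^\uparrow\to v^\downarrow$ rules this out. So the cut has capacity at most $\varphi(F)$. □

*Proof of Theorem 1(1).* In case (a), apply Lemmas 2 and 3 to the two sides of $D$.

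In case (b), let the edges be $x_1y_1$ and $x_2y_2$. We try two bipartitions, as in the standard algorithm for undirected multicut with two pairs. Live walks can be concatenated at any vertex of $\mathbf Q$, so being joined by a live walk is an equivalence relation on $\mathbf Q$. In a fair DAG, $D$ induces a loopless graph with two edges on the equivalence classes, and such a graph is bipartite.

Hence a DAG is fair iff it has no live walk from $\{x_1,x_2\}$ to $\{y_1,y_2\}$, or none from $\{x_1,y_2\}$ to $\{y_1,x_2\}$. Apply Lemma 3 to both and keep the cheaper solution. □

## 5 NP-Hardness for Every Other $\Sigma$

**Definition 3 (conflict triple).** A *conflict triple* for $\Sigma$ consists of a fair DAG $\mathcal H$ and three distinct vertices $t_1,t_2,t_3$, named or not, such that $\mathcal H+(t_i\leftrightarrow t_j)$ is unfair for all $i\ne j$.

We prove the two implications

$$\Sigma\text{ is not bipolar}\ \Longrightarrow\ \Sigma\text{ has a conflict triple}\ \Longrightarrow\ \textbf{VERTEX-COVER}_3\le_P\mathrm{MCI}(\Sigma,\emptyset).$$

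Here $\textbf{VERTEX-COVER}_3$ is minimum vertex cover in graphs of maximum degree 3. It is NP-hard to approximate within $1+\varepsilon_0$ for some $\varepsilon_0>0$ [1].

### 5.1 From a Conflict Triple to Hardness

**Lemma 4.** *If $\Sigma$ has a conflict triple, $\mathrm{MCI}(\Sigma,\emptyset)$ is NP-hard to approximate within $1+\varepsilon_0$.*

*Proof.* Let $J$ have maximum degree 3. Components equal to $K_4$ can be solved separately. For the rest, Brooks' theorem gives a proper colouring $\chi:V(J)\to\{1,2,3\}$ in polynomial time.

Form $\mathcal G$ from $\mathcal H$ as follows. Add each $v\in V(J)$ as an unnamed vertex with an edge $v\to t_{\chi(v)}$. Add $u\leftrightarrow v$ for each edge $uv$ of $J$. Edges of $\mathcal H$ cost $|V(J)|$, and new edges cost 1.

Given a vertex cover, delete $v\to t_{\chi(v)}$ for each $v$ in it. The paths from each new vertex now enter $\mathcal H$ at no more than one vertex. So no link is added to $\mathcal H$, and the result is fair.

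Conversely, let $\mathcal G-F$ be fair. If $F$ contains an edge of $\mathcal H$, then $V(J)$ is a cover of size at most $\varphi(F)$. Otherwise each edge of $F$ has exactly one end in $V(J)$, and we take these ends. If they missed an edge $uv$ of $J$, then $\mathcal G-F$ would contain a subdivision of $\mathcal H+(t_{\chi(u)}\leftrightarrow t_{\chi(v)})$, which is unfair.

Thus the two optima are equal, and each solution $F$ gives a cover of size at most $\varphi(F)$. □

### 5.2 The Structure Theorem

**Theorem 2.** *A nonempty $\Sigma$ with no conflict triple is bipolar.*

Throughout this subsection, $\Sigma$ has no conflict triple. We first find the shape of $D$. The argument amounts to the known description of graphs with achromatic number two; see [12].

**Lemma 5.** *$D$ is complete bipartite or consists of two disjoint edges.*

*Proof.* Suppose $D$ has three disjoint independent sets $A_1,A_2,A_3$ with an edge between every two of them. Give each $A_i$ one unnamed common parent $t_i$. No component of this DAG contains both ends of an edge of $D$, so it is fair. Adding $t_i\leftrightarrow t_j$ confounds the ends of an edge of $D$. This is a conflict triple, so no such sets exist.

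Consequently $D$ has none of the following induced subgraphs.

- A triangle: take its three vertices as singletons.
- A path $abcd$: take $\{a,d\},\{b\},\{c\}$.
- A path $abc$ and a disjoint edge $de$: take $\{a,d\},\{b\},\{c,e\}$.
- Three disjoint edges $a_ib_i$: take $\{a_1,b_2\},\{a_2,b_3\},\{a_3,b_1\}$.

A shortest odd cycle would contain one of the first two, so $D$ is bipartite. A shortest path between nonadjacent vertices on opposite sides of a component would contain the second, so each component is complete bipartite. Every component has an edge. If there are several components, the last two exclusions leave exactly two single edges. □

Next, we show that every fair DAG can be extended by two confounders that between them cover all its vertices. For a colouring $c:V(\mathcal H)\to\{\alpha,\beta\}$, let $\mathcal H^c$ be $\mathcal H$ with two new unnamed roots $\alpha,\beta$ and an edge $c(v)\to v$ for every $v\in V(\mathcal H)$. Call $c$ *admissible* if $\mathcal H^c$ is fair.

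**Lemma 6.** *Every fair DAG $\mathcal H$ has an admissible colouring. In any admissible colouring:*

1. *the ends of an edge of $D$ have different colours;*
2. *an unnamed parent of a named variable has that variable's colour.*

*Proof.* Give each vertex its own new parent. This adds no link. As long as three of the new roots remain, they do not form a conflict triple. So some two of them, $r$ and $r'$, can be joined by $r\leftrightarrow r'$ without losing fairness. Merging $r$ and $r'$ instead creates no link beyond those created by $r\leftrightarrow r'$. By Lemma 1, merging preserves fairness. Repeat until two roots remain.

For (1), the walk $x\leftarrow\alpha\to y$ would be open given any set of named variables, and likewise with $\beta$.

For (2), suppose $\ell\to m$ with $\ell$ unnamed, $m$ named, $c(\ell)=\alpha$ and $c(m)=\beta$. If $m\in\mathbf Q$, a neighbour $m'$ of $m$ in $D$ has colour $\alpha$. Then $m'\leftarrow\alpha\to\ell\to m$ violates fairness. Otherwise $m\in\mathbf Z$ for some $(x,y\mid\mathbf Z)\in\Sigma$, where we may take $c(x)=\alpha$ and $c(y)=\beta$. Then

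$$x\leftarrow\alpha\to\ell\to m\leftarrow\beta\to y$$

is open given $\mathbf Z$, a contradiction. □

By (2), named variables joined by $\leftrightarrow$ have the same colour.

We apply Lemma 6 to paths. Call $v\in\mathbf K\setminus\{x,y\}$ *free* for an edge $xy$ of $D$ if it is adjacent in $D$ to neither $x$ nor $y$. Let $u_1,\dots,u_p,m_1,\dots,m_q$ be distinct, free for $xy$, and pairwise nonadjacent in $D$. Their *test path* is the DAG

$$x\leftarrow u_1\leftarrow\cdots\leftarrow u_p\leftrightarrow m_1\leftrightarrow\cdots\leftrightarrow m_q\leftrightarrow y .$$

If $p=0$, it begins with $x\leftrightarrow$. If $q=0$, its only $\leftrightarrow$ is the one at $y$.

No edge of $D$ other than $xy$ has both ends on this path. Any walk from $x$ to $y$ uses all its edges, so it passes each $u_i$ as a non-collider and each $m_j$ as a collider. Hence:

> (∗) The test path is fair unless some $\mathbf Z\in\mathcal Z_{xy}$ contains every $m_j$ and no $u_i$.

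**Lemma 7.** *Let $xy$ be an edge of $D$.*

1. *If $m$ is free for $xy$, some set in $\mathcal Z_{xy}$ contains $m$.*
2. *Let $u\neq m$ be free for $xy$ and nonadjacent in $D$. If some set in $\mathcal Z_{xy}$ omits $u$, then some set in $\mathcal Z_{xy}$ omits $u$ and contains $m$.*
3. *If $u\notin\mathbf I$ is free for $xy$, some set in $\mathcal Z_{xy}$ omits $u$.*

*Proof.* In each part we suppose that the conclusion fails. Then (∗) gives a fair test path, and we take an admissible colouring $c$ of it.

(1) The path is $x\leftrightarrow m\leftrightarrow y$. It forces $c(x)=c(y)$, contrary to Lemma 6(1).

(2) The path is $x\leftarrow u\leftrightarrow m\leftrightarrow y$. It forces $c(u)=c(y)$, say $\beta$. Then $x\leftarrow u\leftarrow\beta\to y$ is open given a set in $\mathcal Z_{xy}$ that omits $u$, a contradiction.

(3) The path is $x\leftarrow u\leftrightarrow y$. We may assume $c(u)=c(y)=\beta$ and $c(x)=\alpha$. There are three cases.

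*Case $u\in\mathbf Q$.* Since $u$ is free, $D$ consists of two disjoint edges $xy$ and $uu'$, and $c(u')=\alpha$. By (1), some set in $\mathcal Z_{uu'}$ contains $x$. The walk $u\to x\leftarrow\alpha\to u'$ is open given that set, a contradiction.

*Case $u\in\mathbf W$, with $D$ complete bipartite.* For each edge $xy'$ of $D$, the walk $x\leftarrow u\leftarrow\beta\to y'$ shows that every set in $\mathcal Z_{xy'}$ contains $u$. The same argument applies with $x$ and $y$ exchanged. So the property that all conditioning sets contain $u$ passes from any edge of $D$ to each edge sharing an end with it. Since $D$ is connected, $u\in\mathbf I$, a contradiction.

*Case $u\in\mathbf W$, with $D$ two disjoint edges.* Let the other edge be $x'y'$, with $c(x')=\alpha$ and $c(y')=\beta$. The walk

$$x'\leftarrow\alpha\to x\leftarrow u\leftarrow\beta\to y'$$

shows that no set in $\mathcal Z_{x'y'}$ contains $x$ and omits $u$. By (2), no set in $\mathcal Z_{x'y'}$ omits $u$. Again $u\in\mathbf I$, a contradiction. □

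Lemma 7 constrains only two conditioning variables at a time. This is enough to control the colours along test paths of any length.

**Lemma 8.** *Let $c$ be an admissible colouring of $\mathcal H$. If $u\to m$ is an edge of $\mathcal H$ with $m\in\mathbf K$ and $u\notin\mathbf I$, then $c(u)=c(m)$.*

*Proof.* By Lemma 6(2), we may assume that $u$ is named. Suppose $c(u)=\alpha$ and $c(m)=\beta$. In each case we find a walk that makes $\mathcal H^c$ unfair.

*Case $u\in\mathbf Q$.* Take an edge $uu'$ of $D$, so $c(u')=\beta$. The edge $u\to m$ is an open walk, so $um$ is not an edge of $D$; in particular $m\ne u'$. Nor is $u'm$ an edge of $D$, since its ends have the same colour. Thus $m$ is free for $uu'$, and some set in $\mathcal Z_{uu'}$ contains $m$ by Lemma 7(1). Given that set, $u\to m\leftarrow\beta\to u'$ is open.

*Case $u\in\mathbf W$ and $m\in\mathbf Q$.* Take an edge $mm'$ of $D$. By Lemma 7(3), some set in $\mathcal Z_{mm'}$ omits $u$. Given that set, $m'\leftarrow\alpha\to u\to m$ is open.

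*Case $u\in\mathbf W$ and $m\notin\mathbf Q$.* Take an edge $xy$ of $D$ with $c(x)=\alpha$. By Lemma 7(3) and 7(2), some set in $\mathcal Z_{xy}$ omits $u$ and contains $m$. Given that set, $x\leftarrow\alpha\to u\to m\leftarrow\beta\to y$ is open. □

*Proof of Theorem 2.* Lemma 5 gives the shape of $D$. Let $\mathbf S$ be a set that Definition 2 requires $\mathcal Z_{xy}$ to shatter. Its members are free for $xy$, pairwise nonadjacent in $D$, and outside $\mathbf I$.

Suppose a subset $\{m_1,\dots,m_q\}$ of $\mathbf S$ is not of the form $\mathbf Z\cap\mathbf S$ with $\mathbf Z\in\mathcal Z_{xy}$. Let $u_1,\dots,u_p$ be the other members of $\mathbf S$. By (∗), their test path is fair, so it has an admissible colouring.

Every edge of the path has a named head and a tail outside $\mathbf I$. By Lemma 8, the whole path has one colour. Then $c(x)=c(y)$, contrary to Lemma 6(1). □

Theorem 2 and Lemma 4 prove the hardness in Theorem 1(2).

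## 6 Inapproximability for $\Delta\neq\emptyset$

Recall that **SET-COVER** asks for the fewest of the given sets $S_1,\dots,S_k$ whose union is $\{1,\dots,n\}$. It is NP-hard to approximate within any constant [8].

**Theorem 3.** *Suppose $\Sigma$ and $\Delta$ are nonempty and a valid DAG exists. A polynomial-time $\rho$-approximation for $\mathrm{MCI}(\Sigma,\Delta)$ with polynomially bounded costs gives a polynomial-time $2\rho$-approximation for* **SET-COVER**.

This proves Theorem 1(3). It applies even when $\Sigma$ and $\Delta$ have no variable in common.

The chain of choices in the reduction comes from [10] and [6]. The new difficulty is to attach it to an arbitrary specification, since the gadget could itself supply a cheap way to satisfy $\Delta$. The complete proof is in Appendix A.

## 7 Approximation Algorithm for $\Delta=\emptyset$

A single statement is bipolar, because its demand graph is one edge and its set $\mathbf W$ is empty. The algorithm has two steps.

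1. For each $\sigma\in\Sigma$, solve $\mathrm{MCI}(\{\sigma\},\emptyset)$ as in Section 4.
2. Delete the union of the resulting edge sets.

Deleting edges preserves d-separation, so the result is fair. An optimal solution for $\Sigma$ is feasible for each $\sigma$, so each of the $|\Sigma|$ edge sets costs at most the optimum. This completes the proof of Theorem 1(2).

## 8 Examples

Table 1 applies Theorem 1 with $\Delta=\emptyset$. Its first row combines demographic parity with equalized odds. Its second combines equalized odds with sufficiency.

| Requirements | Test | Complexity |
|---|---|---|
| $T\perp P$ and $T\perp P\mid Y$ | $\{Y\}$ is shattered | one cut |
| $T\perp P\mid Y$ and $Y\perp P\mid T$ | $D$ is a star, $\mathbf W=\emptyset$ | one cut |
| $T\perp P_1$ and $T\perp P_2\mid Y$ | $\{Y\}$ is not shattered | NP-hard |
| $T\perp P\mid R_1$ and $T\perp P\mid R_2$ | $\{R_1,R_2\}$ is not shattered | NP-hard |
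| $T\perp P\mid\mathbf Z$ for all $\mathbf Z\subseteq\{R_1,R_2\}$ | $\{R_1,R_2\}$ is shattered | one cut |
| $T_1\perp P_1$ and $T_2\perp P_2$ | shattering in (b) fails | NP-hard |
| The previous row, with $T_1\perp P_1\mid T_2,P_2$ and $T_2\perp P_2\mid T_1,P_1$ | (b) holds | two cuts |

Table 1: Complexity of some combinations of fairness criteria.

Adding any compatible dependency requirement to any row rules out a constant-factor approximation, unless P = NP.

## 9 Conclusion

We classified minimal-cost edge deletion for every fixed list of d-separations and d-connections. Without preserved dependencies, the only source of hardness is a conflict triple. This parallels the jump from two to three terminals in multiway cut [7], although here the three vertices need not appear in the specification.

The classification concerns arbitrary input DAGs and observational statements. A prescribed causal order on the named variables, or statements under different atomic interventions, may give further tractable cases. We also leave open the best approximation ratio for each non-bipolar $\Sigma$.

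## A Appendix: Proof of Theorem 3

Here $\mathbf K$ includes the variables of $\Delta$, while $D$ and $\mathbf Q$ still come from $\Sigma$.

Call an edge $e$ of a valid DAG $\mathcal H$ *critical* if $\mathcal H-e$ is not valid. Since $\mathcal H-e$ is fair, it must then fail a dependency in $\Delta$. By Lemma 1, no DAG $\mathcal G'\preceq\mathcal H-e$ is valid.

**Choosing the base graph.** We fix a valid DAG $\mathcal H$, a critical edge $e=(a\to b)$, and a variable $x\in\mathbf Q$. These choices depend only on the specification.

*Case A: some valid DAG has a critical edge entering $\mathbf Q$.* Take that DAG and edge, and let $x$ be a neighbour of $b$ in $D$.

*Case B: no valid DAG has such an edge.* Deleting edges one at a time shows:

> (†) A valid DAG stays valid when all edges entering $\mathbf Q$ are deleted.

Take a valid $\mathcal H$ with the fewest edges. It has an edge because $\Delta\neq\emptyset$. All its edges are critical, so none enters $\mathbf Q$. Choose $e=(a\to b)$ with $a$ a root. Choose an edge $xy$ of $D$, labelled so that $y\ne a$. We are in *Case B1* if $\mathcal H+(x\leftrightarrow b)$ is unfair, and in *Case B2* otherwise.

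**The construction.** Take a set cover instance in which every element lies in some set. Remove $e$ from $\mathcal H$ and add a *gadget* of unnamed vertices: $p_0,\dots,p_n$, a vertex $s_j$ for each set, and a vertex $w_{ij}$ whenever $i\in S_j$.

Add $a\to p_0$ and $p_n\to b$. For each $w_{ij}$, add two *light* edges $p_{i-1}\to w_{ij}\to p_i$. Then attach the vertices $s_j$ as follows.

- In Cases A and B1, add the edges $s_j\to w_{ij}$ and *toll* edges $s_j\to x$.
- In Case B2, add the edges $w_{ij}\to s_j$ and *toll* edges $s_j\to y$. Also add an unnamed root $r$ to the gadget, with edges $r\to x$ and $r\to p_0$.

The resulting graph $\mathcal G$ is acyclic. In Cases A and B1, the $s_j$ are roots, and the rest of the gadget replaces $e$ by an acyclic network. In Case B2, a cycle would have to enter the gadget through $a$. But $a\ne y$ is a root of $\mathcal H$, so its only possible parent in $\mathcal G$ is the root $r$.

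Let $L$ be the number of light edges. Light edges cost 1 and toll edges cost $L$. All other edges are *heavy* and cost $kL$.

**From a cover to an intervention.** Let $C$ be the index set of a cover. For each element $i$, choose $j(i)\in C$ with $i\in S_{j(i)}$. Delete both light edges at each $w_{ij}$ with $j\ne j(i)$, and delete the toll edges for $j\in C$. The deleted set $F$ costs at most $L+L|C|\le 2L|C|$.

One directed path from $a$ to $b$ through the gadget remains, so $\mathcal H\preceq\mathcal G-F$. Hence the dependencies in $\Delta$ hold.

Consider the directed paths that leave the gadget. From a vertex on the remaining path, they leave only at $b$. From any other gadget vertex except $r$, they leave at no more than one vertex, because $j(i)\in C$ for every $i$. From $r$, they leave at $x$ and $b$.

Therefore $\mathcal G-F\preceq\mathcal H$ in Cases A and B1, and $\mathcal G-F\preceq\mathcal H+(x\leftrightarrow b)$ in Case B2. In each case the graph on the right is fair, so $\mathcal G-F$ is valid.

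**From an intervention to a cover.** Let $\mathcal G-F$ be valid. We find a cover of size at most $\varphi(F)/L$. If $F$ contains a heavy edge, take all $k$ sets. So assume that it does not.

*Claim 1. A directed path from $p_0$ to $p_n$ survives.* Suppose not.

In Case A, no directed path from outside can cross the gadget, since the $s_j$ are roots. The gadget has exits only to the named variables $x$ and $b$. So a witness inside it could only confound $x$ and $b$, which fairness forbids. Hence $\mathcal G-F\preceq\mathcal H-e$, a contradiction.

In Cases B1 and B2, also delete all edges entering $\mathbf Q$. By (†), the resulting graph $\mathcal G'$ is valid. The only exit of the gadget is now $p_n\to b$, so no directed path from outside crosses it. A witness inside it gives no link if $b$ is named, and can be replaced by $b$ otherwise. Hence $\mathcal G'\preceq\mathcal H-e$, again a contradiction.

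*Claim 2. If $w_{ij}$ lies on such a path, the toll edge of $s_j$ is in $F$.* Suppose that the toll edge survives.

In Cases A and B1, $\mathcal G-F$ contains

$$x\leftarrow s_j\to w_{ij}\to\cdots\to p_n\to b,$$

as well as a directed path replacing $e$. Thus $\mathcal H+(x\leftrightarrow b)\preceq\mathcal G-F$. The graph on the left is unfair: in Case A because $xb$ is an edge of $D$, and in Case B1 by definition. This contradicts Lemma 1.

In Case B2, $\mathcal G-F$ contains

$$x\leftarrow r\to p_0\to\cdots\to w_{ij}\to s_j\to y.$$

This walk has no colliders and an unnamed interior, so it violates every statement of $\Sigma$ about $xy$. This is again a contradiction.

The path from Claim 1 contains a vertex $w_{ij}$ for every element $i$. By Claim 2, the sets whose toll edges were deleted form a cover. There are at most $\varphi(F)/L$ of them.

If the smallest cover has size $\tau$, a $\rho$-approximate intervention costs at most $2\rho L\tau$. It therefore gives a cover of size at most $2\rho\tau$. □
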